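# Nonconvex Learning with Unlimited Computation: A Sample Complexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

One pass of stochastic gradient descent (SGD) finds an $\epsilon$-stationary point of a smooth population loss from $\mathcal O(\epsilon^{-4})$ samples, in any dimension. This rate is known to be optimal for methods that query each sample loss locally. Those lower bounds do not cover empirical risk minimization or any other estimator that inspects its data in full. For such estimators, the best lower bound we know of is $\widetilde\Omega(\epsilon^{-2})$. We close this gap. The dimension-free minimax sample complexity is $\Theta(\epsilon^{-4})$ under bounded gradient variance and $\Theta(\epsilon^{-3})$ under mean-squared smoothness. If the population loss satisfies the Polyak–Łojasiewicz (PL) condition, excess risk $\epsilon$ requires order $L\sigma^2/(\mu^2\epsilon)$ samples. This exceeds the strongly convex rate by the full condition number. In all these settings, unlimited computation and data reuse do not improve on the leading-order rate of a single pass.

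## 1 Introduction

Nonconvex losses underlie the training of neural classifiers, policies and generative models. Guarantees on the number of samples they require usually come from one of two arguments. The first assumes access to an empirical risk minimizer (ERM) and applies uniform convergence, at a cost that grows with the size of the model. The second imposes regularity on the population loss and spends one fresh sample on each step of SGD. The number of samples then equals the number of steps, and the dimension does not enter.

Srikanth, Gaur and Aggarwal (2026) use the second argument to dispense with ERM access in discrete-state diffusion. They assume that the population score loss is smooth and PL and that its stochastic gradients have bounded variance. They place no landscape condition on the empirical loss, and they control the optimization error by a recursion over SGD steps.

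That recursion applies to any loss with these properties, which raises a question outside the scope of their paper. A single pass discards each sample after one gradient evaluation, whereas an ERM can use everything the sample contains. It is natural to expect a statistical price for giving up the ERM. We therefore ask:

> *If regularity is assumed only of the population loss and its gradient noise, can any estimator, however expensive, succeed with fewer samples than one-pass training?*

We show that the answer is no, up to constant factors in the leading term. The population recursion gives the upper bound. For the lower bound, we exploit the same feature of the assumptions: they constrain a sample loss only at points chosen independently of that sample.

In our construction, each sample reveals a random projection of a hidden vector. For any fixed guess, the projection sees a representative share of the error, however small the error is. It therefore supplies a useful gradient at every scale. For a guess computed from the data, part of the error lies in the common kernel of the projections, and only fresh samples can reduce that part.

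Our contributions are the following.

- **Minimax rates for stationarity.** We prove that $\Theta(\Delta L\sigma^2/\epsilon^4)$ samples are necessary and sufficient under bounded variance, and $\Theta(\Delta L\sigma/\epsilon^3)$ under mean-squared smoothness. The lower bounds hold for all estimators.
- **The statistical cost of the PL condition.** We prove that the extra condition number in the SGD rate under the PL condition is information-theoretically necessary.
- **Sample losses that can be disclosed in full.** We construct unbiased sample losses that reveal little about the minimizer. We control their noise by splitting it into approximation, statistical and bias errors.

## 2 Related Work

### 2.1 Upper Bounds for Nonconvex Learning

Ghadimi and Lan (2013) proved the $\mathcal O(\epsilon^{-4})$ rate for SGD. Recursive variance reduction improves it to $\mathcal O(\epsilon^{-3})$ under mean-squared smoothness (Nguyen et al., 2017; Fang et al., 2018; Li et al., 2021). Karimi et al. (2016) analyzed SGD under the PL condition. Uniform convergence of gradients gives $\epsilon^{-2}$ rates, but these depend on the dimension or on the structure of the model (Mei et al., 2018; Foster et al., 2018). Recent rates for discrete diffusion likewise use the structure of that problem (Cho and Wu, 2026; Kumar and Deb, 2026).

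### 2.2 Lower Bounds for Oracles and Estimators

Carmon et al. (2020) used chain functions to bound the number of deterministic queries needed for stationarity. Arjevani et al. (2023), the closest work to ours, extended them to prove $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-3})$ bounds for stochastic first-order oracles. Query lower bounds under the PL condition appear in Yue et al. (2023) and Bai et al. (2024). These arguments require local access. In the instances of Arjevani et al., a sample loss read in full exposes the hidden rotation.

Foster et al. (2019) distinguished this local complexity from the sample complexity, in which each sample is an entire function. They showed that the latter is $\widetilde\Theta(\sigma^2/\epsilon^2)$ for convex losses. To our knowledge, no larger lower bound was known for nonconvex losses, and no bound above the strongly convex rate $\sigma^2/(\mu\epsilon)$ was known under the PL condition. Results on overfitting by ERM or full-batch gradient descent (Shalev-Shwartz et al., 2009; Feldman, 2016; Amir et al., 2021) concern particular algorithms.

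**Notation.** Norms are Hilbert norms for vectors and operator norms for derivatives. We write $\partial_x$ for the derivative in direction $x$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants.

## 3 Preliminaries and Problem Formulation

### 3.1 Losses and Estimators

A loss is a measurable function $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ that is continuously differentiable in its first argument. An unknown distribution $\mathcal D$ on $\mathcal Z$ defines the population loss
$$\mathcal L(\theta)=\mathbb E_{z\sim\mathcal D}f(\theta;z),\qquad \mathcal L^*=\inf_\theta\mathcal L(\theta).$$
An estimator is any measurable, possibly randomized, map from $n$ independent samples to a point $\hat\theta\in\mathbb R^d$. It may depend on $f$. In particular, it can evaluate or globally minimize any combination of the functions $f(\cdot;z_i)$.

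### 3.2 Problem Formulation

**Objective.** Fix a set of assumptions from Section 4. Let $n_{\rm grad}(\epsilon)$ be the least $n$ with the following property. For every $d$ and every loss $f$, some estimator achieves
$$\|\nabla\mathcal L(\hat\theta)\|\le\epsilon$$
with probability at least $2/3$, for every $\mathcal D$ under which the assumptions hold. Define $n_{\rm risk}(\epsilon)$ in the same way for the goal $\mathcal L(\hat\theta)-\mathcal L^*\le\epsilon$. Both quantities are dimension-free, as in the oracle lower bounds above.

## 4 Assumptions

**Assumption 1 (Smoothness and bounded gradient variance).** The gradient of $\mathcal L$ is $L$-Lipschitz, and $\mathcal L(0)-\mathcal L^*\le\Delta$. For every $\theta$,
$$\mathbb E\nabla f(\theta;z)=\nabla\mathcal L(\theta),\qquad \mathbb E\|\nabla f(\theta;z)-\nabla\mathcal L(\theta)\|^2\le\sigma^2 .$$

This assumption is in force throughout.

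**Assumption 2 (PL condition).** For some $0<\mu\le L$ and every $\theta$,
$$\tfrac12\|\nabla\mathcal L(\theta)\|^2\ge\mu\,(\mathcal L(\theta)-\mathcal L^*).$$

Assumptions 1 and 2 are the optimization hypotheses of Srikanth et al. (2026), with the initial gap made explicit.

**Assumption 3 (Mean-squared smoothness).** For all $\theta,\theta'$,
$$\mathbb E\|\nabla f(\theta;z)-\nabla f(\theta';z)\|^2\le L^2\|\theta-\theta'\|^2 .$$

This is the condition under which variance reduction improves on SGD.

## 5 Theoretical Results

**Theorem 1 (Minimax sample complexity).** There is a universal $c>0$ for which the following hold.

(i) Let $\epsilon\le c\min\{\sigma,\Delta L/\sigma\}$. Then
$$n_{\rm grad}(\epsilon)\asymp\frac{\Delta L\sigma^2}{\epsilon^4}\ \text{ under Assumption 1},\qquad n_{\rm grad}(\epsilon)\asymp\frac{\Delta L\sigma}{\epsilon^3}\ \text{ under Assumptions 1 and 3}.$$

(ii) Let $\epsilon\le c\min\{\Delta,\sigma^2/\mu\}$, and put $\kappa=L/\mu$ and $B=\sigma^2/(\mu\epsilon)$. Under Assumptions 1 and 2,
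$$\kappa B\lesssim n_{\rm risk}(\epsilon)\lesssim\kappa B+\kappa\log(\Delta/\epsilon).$$
Under Assumptions 1–3,
$$B+\kappa\sqrt B\lesssim n_{\rm risk}(\epsilon)\lesssim B+\kappa\sqrt B+\kappa\log(\Delta/\epsilon).$$

The same construction covers smoother population losses.

**Corollary 1.** Add to Assumption 1 the requirement that $\nabla^2\mathcal L$ be $L_2$-Lipschitz. For all sufficiently small $\epsilon$,
$$n_{\rm grad}(\epsilon)\gtrsim\Delta\sqrt{L_2}\,\sigma^2\epsilon^{-7/2}.$$

In part (ii), $B$ is the cost of estimating a mean, and it is the leading term for strongly convex losses. The factor $\kappa$ is therefore the statistical price of weakening strong convexity to the PL condition. The logarithmic term accounts for the initial gap and is of lower order as $\epsilon\to0$. The exponent in Corollary 1 matches the one-pass guarantee of Cutkosky and Mehta (2020).

## 6 Proof of Theorem 1

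The upper bounds are proved in Appendix A. Here we build a normalized hard family, which Appendix D rescales.

Fix an even integer $T\ge2$ and a number $p$ such that $1/p\ge4$ is an integer. Let $m$ be a large multiple of $2/p$. The letter $K$ denotes constants that depend only on $(T,p)$. The notation $o(1)$ refers to $m\to\infty$ with $(T,p)$ fixed, uniformly in all other variables.

**Data.** Let $J=T^2/p^2$ and $D=m^J$, and identify $\mathbb R^D$ with $(\mathbb R^m)^{\otimes J}$. A *mask of rate $q$* is a random orthogonal projection $M$ of $\mathbb R^D$. To draw it, choose one of the $J$ tensor factors uniformly. Apply a Haar-random projection of rank $qm$ to that factor and the identity to the others. Masks on different factors commute.

The hidden parameter is a unit vector $s\in\mathbb R^D$. Put $\delta=p/T$. A sample from $\mathcal D_s$ is $z=(q,M,Ms)$, where $M$ is a mask of rate $q$ and
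$$q=\begin{cases}p&\text{with probability }(1-\delta)(1-p),\\ 1/2&\text{with probability }(1-\delta)p,\\ 1&\text{with probability }\delta.\end{cases}$$

**Features.** Let $\mathcal H=L^2(N(0,I_D);\mathbb R^2)$, and define $u(v)\in\mathcal H$ by $u(v)(\omega)=(\cos\langle\omega,v\rangle,\sin\langle\omega,v\rangle)$. The Gaussian characteristic function and Hölder's inequality give
$$\langle u(v),u(v')\rangle=e^{-\|v-v'\|^2/2},\qquad\|\nabla^ru(v)\|^2\le(2r-1)!!\,.\tag{1}$$
For $1\le k\le T$, let $U_k=u(2^ks)$. This feature locates $s$ at resolution $2^{-k}$.

Let $\mathcal H_0$ be the span of a finite $1/(2m)$-net of the compact set $\{u(v):\|v\|\le2^T\}$. Let $\bar U_k$ be the orthogonal projection of $U_k$ onto $\mathcal H_0$, rescaled to unit length. Then $\|\bar U_k-U_k\|\le1/m$. The parameter is $\theta=(\theta_1,\dots,\theta_T)$, which ranges over the Euclidean space $\mathcal H_0^T$.

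**Population loss.** Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\tau=1/50$ and $a=\tau^2/10$, and let
$$\psi(\rho)=\chi(\rho/a),\qquad\varphi(\rho)=e^{-\rho}\chi(\rho/25),\qquad\Lambda(h)=\|h\|^2\big(1-\chi(\|h\|/2)\big).$$
For a sequence $V=(V_k)$ in $\mathcal H$, set $\rho_0=0$ and $\rho_k=\|\theta_k\|^2+1-2\langle\theta_k,V_k\rangle$. If $V_k$ is a unit vector, then $\rho_k=\|\theta_k-V_k\|^2$. Define the *links* and their partial sums by
$$\Gamma_k(\theta;V)=\psi(\rho_{k-1})\varphi(\rho_k),\qquad G_j(\theta;V)=\sum_{k=1}^{\min\{j+1,T\}}\Gamma_k(\theta;V).$$
Write $G^\star=G_T(\cdot;U)$ and $\bar G=G_T(\cdot;\bar U)$. The population loss will be
$$\mathcal L_s(\theta)=T-\bar G(\theta)+\sum_{k=1}^T\Lambda(\theta_k).$$

**Lemma 1 (Population landscape).** We have $\min\mathcal L_s=0$ and $\mathcal L_s(0)\le T$. The second and third derivatives of $\mathcal L_s$ are bounded by $C$, and $\mathcal L_s$ is PL with constant $c/T$. If $\|\theta_k-\bar U_k\|^2\ge2a$ for every $k\ge T/2$, then $\mathcal L_s(\theta)\ge T/2$ and $\|\nabla\mathcal L_s(\theta)\|\ge c$.

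The proof is in Appendix C.1. Each block that is close to its target activates the attraction of the next block.

**Sample loss.** We must now estimate $\bar G$ from $z$ alone. We decode guesses for $s$ from the blocks of $\theta$, test them against $Ms$, and use the finest guess that passes.

Let $\operatorname{dist}(h)=\inf_v\|h-u(v)\|$ and $\mathcal N=\{h\in\mathcal H_0:\operatorname{dist}(h)<\tau\}$. By Lemma 6, for $h\in\mathcal N$ this infimum is attained at a unique point $\nu(h)$, which depends smoothly on $h$. Define
$$w_0=0,\qquad w_j=2^{-j}\nu(\theta_j)\ \text{ if }\theta_j\in\mathcal N,\qquad y_j=2^j(w_j-s).$$
The masked error $My_j=2^j(Mw_j-Ms)$ is a function of $(\theta,z)$. Put $\gamma_0=1$. For $j\ge1$, put
$$\gamma_j=\Big[\chi\Big(\frac{\operatorname{dist}(\theta_j)^2}{4a}\Big)\,\chi\Big(\frac{\|My_j\|^2}{q}\Big)\Big]^2$$
if $\theta_j\in\mathcal N$, and $\gamma_j=0$ otherwise. This function is smooth because $8a<\tau^2$. The weights $\pi_j=\gamma_j\prod_{i>j}(1-\gamma_i)$, for $0\le j\le T$, sum to one.

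For $k\le j+1$, the guess $w_j$ gives two estimates of $U_k$:
$$V^0_{j,k}=u\big(2^ks+2^{k-j}y_j\big),\qquad V^1_{j,k}=e^{4^{k-j}\|My_j\|^2}\,u\big(2^ks+2^{k-j}(I-2M)y_j\big).\tag{2}$$
The second is used only when $q=1/2$. It reflects the error at random and compensates for the resulting shrinkage. The arguments of $u$ in (2) equal $2^kw_j$ and $2^kw_j-2^{k-j+1}My_j$, so both estimates are functions of $(\theta,z)$.

For $b\in\{0,1\}$, let $\widehat G^b=\sum_j\pi_jG_j(\theta;V^b_j)$, omitting the terms where $w_j$ is undefined. Set
$$\widehat G=\begin{cases}\widehat G^0,&q=p,\\ \widehat G^0+p^{-1}(\widehat G^1-\widehat G^0),&q=1/2,\\ \bar G+\frac{1-\delta}{\delta}\beta_s,&q=1,\end{cases}\qquad\text{where }\beta_s=\bar G-\mathbb E[\widehat G\mid q<1].$$
The last case is also a function of $(\theta,z)$, since a sample with $q=1$ contains $s$. By construction, $\mathbb E\widehat G=\bar G$. Thus the single loss
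$$f(\theta;z)=T-\widehat G(\theta;z)+\sum_k\Lambda(\theta_k)$$
has population loss exactly $\mathcal L_s$ under $\mathcal D_s$, for every $s$.

**Error decomposition.** For a possibly random function $g$, write
$$\|g\|_*^2=\sup_{\theta,\ \|x\|=1}\mathbb E\big[\|\nabla g(\theta)\|^2+\|\nabla^2g(\theta)x\|^2\big].$$
Separating the cases $q<1$ and $q=1$ gives
$$\|f-\mathcal L_s\|_*^2\le2\underbrace{\|\bar G-G^\star\|_*^2}_{\mathcal E^{\rm approx}}+2\underbrace{\|(\widehat G-G^\star)\mathbf 1_{q<1}\|_*^2}_{\mathcal E^{\rm stat}}+\underbrace{\delta^{-1}\|\beta_s\|_*^2}_{\mathcal E^{\rm bias}}.\tag{3}$$
The first term comes from restricting to finitely many features. The second comes from seeing only a projection of $s$. The third is the cost of making the loss exactly unbiased.

**Lemma 2 (Approximation error).** $\mathcal E^{\rm approx}=o(1)$.

**Lemma 3 (Statistical error).** $\mathcal E^{\rm stat}\le C/p+o(1)$.

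The constant in Lemma 3 does not depend on $T$. A guess verified at level $j$ estimates the feature at level $k$ with error $\mathcal O(2^{k-j})$, so the errors of the links form a geometric series.

**Lemma 4 (Bias error).** $\mathcal E^{\rm bias}=o(1)$.

These three lemmas are proved in Appendices C.2–C.4. The next one, proved in Appendix E, limits what any estimator can extract from the data.

**Lemma 5 (Hardness of learning).** Let $m$ be sufficiently large and $n\le T/(40p)$. For every estimator there is an $s$ such that, with probability at least $0.9$ under $\mathcal D_s$, we have $\|\hat\theta_k-\bar U_k\|^2\ge2a$ for all $k\ge T/2$.

Now fix $m$ large. Substituting Lemmas 2–4 into (3) gives $\|f-\mathcal L_s\|_*^2\le C/p$. This bounds the gradient variance. Integrating the Hessian bound along a segment, and adding the smoothness of $\mathcal L_s$, bounds the mean-squared smoothness. Lemma 9 justifies differentiating under the expectation.

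With Lemmas 1 and 5, we obtain universal constants $c_1,C_1$ such that:

- **(P1)** $\mathcal L_s$ has $C_1$-Lipschitz gradient and Hessian, initial gap at most $T$, and PL constant $c_1/T$.
- **(P2)** The gradient variance is at most $C_1^2/p$, and Assumption 3 holds with constant $C_1/\sqrt p$.
- **(P3)** For every estimator using $n\le T/(40p)$ samples, there is an $s$ for which, with probability at least $0.9$, the excess risk is at least $T/2$ and the gradient norm is at least $c_1$.

Appendix D derives the lower bounds in Theorem 1 and Corollary 1 from these properties.

## 7 Conclusion

We determined the dimension-free sample complexity of finding stationary points, under bounded variance and under mean-squared smoothness. We also determined the sample complexity of minimizing PL losses, up to an additive term $\kappa\log(\Delta/\epsilon)$. Under these hypotheses, replacing the ERM by one-pass training has no statistical cost to leading order. A better guarantee must use further properties of the model.

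Two questions remain. Our instances have finite but extremely large dimension, and we do not know whether dimension polynomial in $1/\epsilon$ suffices. Also, our noise and smoothness bounds hold in mean square. We do not determine the rates when they must hold for every sample.

## References

Amir, I., Koren, T., and Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199.

Bai, Y., Liu, Y., and Luo, L. (2024). On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. *ICML*.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184.

Cho, C. and Wu, Y. (2026). Minimax optimality of score-entropy discrete diffusion. arXiv:2608.20635.

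Cutkosky, A. and Mehta, H. (2020). Momentum improves normalized SGD. *ICML*.

Fang, C., Li, C. J., Lin, Z., and Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.

Foster, D., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B. (2019). The complexity of making the gradient small in stochastic convex optimization. *COLT*.

Foster, D., Sekhari, A., and Sridharan, K. (2018). Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*.

Ghadimi, S. and Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23.

Hamilton, L. and Moitra, A. (2021). A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*.

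Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.

Karimi, H., Nutini, J., and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.

Kumar, S. and Deb, N. (2026). Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*.

Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46.

Nguyen, L., Liu, J., Scheinberg, K., and Takáč, M. (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.

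Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2009). Stochastic convex optimization. *COLT*.

Srikanth, A., Gaur, M., and Aggarwal, V. (2026). Discrete state diffusion models: A sample complexity perspective. *AISTATS*.

Yue, P., Fang, C., and Lin, Z. (2023). On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*.

# Supplementary Material

## A Training Algorithms

The upper bounds are known, and we include their short proofs. Both algorithms iterate $\theta_{t+1}=\theta_t-\eta_tv_t$ from $\theta_0=0$, using fresh samples at each step. In this appendix the subscript of $\theta$ denotes time. Markov's inequality converts each bound in expectation into success probability $2/3$, at a constant-factor cost.

**One-pass SGD.** Take $v_t=\nabla f(\theta_t;z_t)$ and $\eta_t\le1/L$, and let $r_t=\mathbb E\mathcal L(\theta_t)-\mathcal L^*$. Assumption 1 gives
$$r_{t+1}\le r_t-\tfrac{\eta_t}2\mathbb E\|\nabla\mathcal L(\theta_t)\|^2+\tfrac12L\eta_t^2\sigma^2.\tag{4}$$
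With a constant step $\eta$, a uniformly chosen iterate has $\mathbb E\|\nabla\mathcal L\|^2\le2\Delta/(\eta n)+L\eta\sigma^2$. Taking $\eta\asymp\epsilon^2/(L\sigma^2)$ gives the first upper bound in Theorem 1(i).

Under Assumption 2, (4) becomes the recursion used by Srikanth et al. (2026):
$$r_{t+1}\le(1-\mu\eta_t)r_t+\tfrac12L\eta_t^2\sigma^2.$$
Set $\bar r_0=\Delta$, $\eta_t=L^{-1}\min\{1,\mu\bar r_t/\sigma^2\}$ and $\bar r_{t+1}=(1-\mu\eta_t/2)\bar r_t$. Induction gives $r_t\le\bar r_t$. A step with $\eta_t=1/L$ multiplies $\bar r_t$ by $1-1/(2\kappa)$. Any other step increases $1/\bar r_t$ by at least $\mu^2/(2L\sigma^2)$. Hence $\bar r_n\le\epsilon/3$ after $\mathcal O(\kappa\log(\Delta/\epsilon)+\kappa B)$ steps.

**Variance reduction (Fang et al., 2018).** For a target gradient norm $\varepsilon$, take $k=\lceil2\sigma/\varepsilon\rceil$ and $\eta=1/(2L)$. When $k$ divides $t$, let $v_t$ be the average of $k^2$ fresh gradients. Otherwise, add to $v_{t-1}$ the average of $k$ fresh differences $\nabla f(\theta_t;z)-\nabla f(\theta_{t-1};z)$.

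Within an epoch, the error $v_t-\nabla\mathcal L(\theta_t)$ is a martingale. Over $S$ steps, Assumption 3 therefore gives
$$\sum_t\mathbb E\|v_t-\nabla\mathcal L(\theta_t)\|^2\le S\sigma^2/k^2+\tfrac14\sum_t\mathbb E\|v_t\|^2.$$
Smoothness gives
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\tfrac\eta2\|\nabla\mathcal L(\theta_t)\|^2-\tfrac\eta4\|v_t\|^2+\tfrac\eta2\|v_t-\nabla\mathcal L(\theta_t)\|^2.$$
Suppose the expected initial gap is at most $\Delta'$, and take $S=\lceil8L\Delta'/\varepsilon^2\rceil$. Summing over $t$ shows that a uniformly chosen iterate has $\mathbb E\|\nabla\mathcal L\|^2\le\varepsilon^2$. The method uses at most $k^2+2kS$ samples, which proves the second upper bound in (i).

Under Assumption 2, the choice $\varepsilon^2=\mu\Delta'$ reduces the expected gap to at most $\Delta'/2$. Its cost is $\mathcal O\big(\sigma^2/(\mu\Delta')+\kappa\sigma/\sqrt{\mu\Delta'}+\kappa\big)$. Summing over $\Delta'=\Delta,\Delta/2,\dots$, down to $\epsilon/3$, proves the last upper bound in (ii). ∎

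## B Supplementary Lemmas

**Lemma 6 (Decoding).** For $h\in\mathcal N$, the function $v\mapsto\|h-u(v)\|$ has a unique minimizer $\nu(h)$. If $\|h-u(v_0)\|<\tau$, then $\|\nu(h)-v_0\|<1/10$. The functions $\nu$ and $\operatorname{dist}^2$ are smooth on $\mathcal N$, and their derivatives of orders one to three are bounded by $C$.

*Proof.* Suppose $\|h-u(v_0)\|<\tau$. If $\|v-v_0\|\ge1/10$, then (1) gives $\|u(v)-u(v_0)\|>0.09$, so $\|h-u(v)\|>\tau$. A minimizer therefore exists, and every minimizer lies in the open ball of radius $1/10$ about $v_0$.

Minimizing the distance is equivalent to maximizing $\langle h,u(v)\rangle$. On this ball, with $x=v-v_0$,
$$\nabla_v^2\langle h,u(v)\rangle\preceq e^{-\|x\|^2/2}(xx^\top-I)+\sqrt3\,\tau I\preceq-\tfrac12I.$$
So the minimizer is unique, and it is the only solution of $\nabla_v\langle h,u(v)\rangle=0$ in the ball. The same $v_0$ works for all nearby $h$, so the implicit function theorem shows that $\nu$ is smooth.

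The $v$-derivative of this equation has an inverse of norm at most $2$. By (1) and $\|h\|\le2$, its partial derivatives up to order three are bounded by $C$. Differentiating the equation three times bounds the derivatives of $\nu$. The claim for $\operatorname{dist}(h)^2=\|h-u(\nu(h))\|^2$ follows from the chain rule. ∎

**Lemma 7 (Masks).** For a mask $M$ of rate $q$ and fixed $x,x'\in\mathbb R^D$, the variable $\langle Mx,x'\rangle/q$ has mean $\langle x,x'\rangle$ and variance at most $2\|x\|^2\|x'\|^2/(qm)$.

*Proof.* Condition on the chosen factor, and let $\Pi$ be the projection applied to it. For a unit vector $e\in\mathbb R^m$, the variable $\|\Pi e\|^2$ has a beta law with mean $q$ and variance $2q(1-q)/(m+2)$.

We have $\|Mx\|^2=\sum_i\|\Pi x^{(i)}\|^2$, where the $x^{(i)}$ are the fibers of $x$ along the chosen factor. So $\|Mx\|^2/q$ has mean $\|x\|^2$. By Minkowski's inequality, its standard deviation is at most $\sqrt{2/(qm)}\,\|x\|^2$.

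For unit vectors $x,x'$, apply this to the identity $4\langle Mx,x'\rangle=\|M(x+x')\|^2-\|M(x-x')\|^2$. The general case follows by scaling. ∎

**Lemma 8 (Links).** On the region where all features have norm at most $e^4$, each link and its derivatives in $(\theta,V)$ up to order three are bounded by $C$. On this region the following also hold.

(a) Let $V(\theta)$ be smooth and $V'$ constant. Suppose that at a point $\theta$, for $i\in\{k-1,k\}$, the difference $V_i-V_i'$ and its first two derivatives have norm at most $\varepsilon$. Then $\Gamma_k(\theta;V(\theta))-\Gamma_k(\theta;V')$ and its first two derivatives are at most $C(\varepsilon+\varepsilon^2)$ at that point.

(b) We have
$$|\Gamma_k(\theta;V)-\Gamma_k(\theta;V')|\le C\sum_{i\in\{k-1,k\}}|\langle\theta_i,V_i-V_i'\rangle|\,\mathbf 1\{\|\theta_i\|\le C\}.$$
The index $i=0$ is omitted in both statements.

*Proof.* On this region $\rho_i\ge(\|\theta_i\|-e^4)^2-e^8$. Thus $\rho_i\ge-e^8$, and $\psi(\rho_i)$ and $\varphi(\rho_i)$ vanish unless $\|\theta_i\|\le C$. Where $\|\theta_i\|\le C$, the derivatives of $\rho_i$ are bounded. The functions $\psi,\varphi$ and their derivatives are bounded on $[-e^8,\infty)$. This proves the first assertion and (b).

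For (a), apply the chain rule. Each resulting term either contains a derivative of $V(\theta)$, or is a difference of $\theta$-derivatives of $\Gamma_k$ evaluated at $V$ and at $V'$. The mean value theorem bounds the latter by $C\varepsilon$. ∎

**Lemma 9 (Deterministic bounds).** The functions $\bar G$, $G^\star$, $\widehat G^0$ (for $q<1$) and $\widehat G^1$ (for $q=1/2$) are smooth. They and their derivatives up to order three are bounded by $K$, for all $\theta$, $s$ and $M$. Consequently $\beta_s$ is $C^3$ and satisfies the same bounds.

*Proof.* For $j\ge1$, on the support of $\gamma_j$ we have $\operatorname{dist}(\theta_j)^2\le8a$ and $\|My_j\|^2\le2q\le1$. Also $\|My_0\|\le1$. Lemma 6 bounds the derivatives of $y_j=\nu(\theta_j)-2^js$ by $C$, and hence those of $\gamma_j$ by $K$.

On this support, (1) and (2) show that $\|V^b_{j,k}\|\le e^4$ for $k\le j+1$, and that the derivatives of $V^b_{j,k}$ are bounded by $C$. Lemma 8 and the product rule give the stated bounds. Dominated convergence gives the claim for $\beta_s$. ∎

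**Lemma 10 (Weighted recursion).** Let $\gamma_j\in[0,1]$, and let $X_j=(1-\gamma_j)X_{j-1}+\xi_j$ for $j\ge1$. Suppose that $|X_0|\le A$ and $|\xi_j|\le A\gamma_j+\sqrt{\gamma_j}\,\alpha_j+\alpha_j'$. Then $|X_j|\le A+\|\alpha\|_2+\|\alpha'\|_1$ for every $j$.

*Proof.* Put $\gamma_0=1$ and $\omega_i=\prod_{i<l\le j}(1-\gamma_l)\le1$. Then $X_j=\omega_0X_0+\sum_{i=1}^j\omega_i\xi_i$ and $\sum_{i=0}^j\gamma_i\omega_i=1$. By Cauchy–Schwarz, $\sum_i\omega_i\sqrt{\gamma_i}\,\alpha_i\le\|\alpha\|_2$. The claim follows. ∎

## C Intermediate Lemmas

### C.1 The Population Landscape

*Proof of Lemma 1.* Here $\rho_k=\|\theta_k-\bar U_k\|^2$, so every link lies in $[0,1]$. Thus $\mathcal L_s\ge0$, with equality at $\theta=\bar U$, and $\mathcal L_s(0)\le T$.

Each link involves at most two consecutive blocks and has bounded derivatives by Lemma 8. The second and third derivatives of $\Lambda$ are also bounded. Each block appears in at most three summands, so the second and third derivatives of $\mathcal L_s$ are bounded independently of $T$.

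The gradient in block $k$ is $\alpha_k(\theta_k-\bar U_k)+\nabla\Lambda(\theta_k)$, where
$$\alpha_k=-2\psi(\rho_{k-1})\varphi'(\rho_k)-2\psi'(\rho_k)\varphi(\rho_{k+1}).$$
Both terms are nonnegative, and the second is absent for $k=T$. The vector $\nabla\Lambda(\theta_k)$ is a nonnegative multiple of $\theta_k$. It vanishes unless $\|\theta_k\|>2$, and in that case $\langle\theta_k,\theta_k-\bar U_k\rangle\ge0$. Therefore
$$\|\nabla\mathcal L_s\|^2\ge\sum_k\big(\alpha_k^2\rho_k+\|\nabla\Lambda(\theta_k)\|^2\big).\tag{5}$$

*Case 1: $\rho_k\le a$ for every $k$.* Then $\alpha_k\ge1$ and $\mathcal L_s=\sum_k(1-e^{-\rho_k})\le\sum_k\rho_k\le\|\nabla\mathcal L_s\|^2$.

*Case 2: $\rho_k>a$ for some $k$.* Take the first such $k$, so that $\psi(\rho_{k-1})=1$. If $\rho_k\le25$, then $\alpha_k^2\rho_k\ge c_0:=4e^{-50}a$. Otherwise $\|\theta_k\|>4$ and $\|\nabla\Lambda(\theta_k)\|^2\ge64$. Either way, $\|\nabla\mathcal L_s\|^2\ge c_0$. Since $\Lambda\le16+\|\nabla\Lambda\|^2/4$, inequality (5) yields
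$$\mathcal L_s\le17T+\tfrac14\|\nabla\mathcal L_s\|^2\le\frac{18T}{c_0}\|\nabla\mathcal L_s\|^2 .$$

The two cases prove the PL inequality. If $\rho_k\ge2a$ for all $k\ge T/2$, then Case 2 applies and the last $T/2$ links vanish. This proves the final assertion. ∎

### C.2 Bounding the Approximation Error

*Proof of Lemma 2.* Apply Lemma 8(a) to the constant features $\bar U$ and $U$, with $\varepsilon=1/m$. Summing over the links, $\bar G-G^\star$ and its first two derivatives are at most $CT/m$. ∎

### C.3 Bounding the Statistical Error

*Proof of Lemma 3.* Fix $\theta$, a rate $q\in\{p,1/2\}$, and an index $b$ used at that rate. Let $\mathcal A$ be the event that
$$\tfrac12\|y_j\|^2\le\|My_j\|^2/q\le2\|y_j\|^2\quad\text{for all }j\ge1\text{ with }\theta_j\in\mathcal N.$$
The vectors $y_j$ do not depend on $M$. Lemma 7 and Chebyshev's inequality therefore give $\Pr(\mathcal A^c)\le8T/(pm)$. Steps 1–3 assume that $\mathcal A$ holds.

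**Step 1 (Omitted links vanish).** Let $\rho_i=\|\theta_i-U_i\|^2$. If $\rho_i\le2a$, then $\operatorname{dist}(\theta_i)^2\le2a$, and Lemma 6 gives $\|y_i\|<1/10$. Hence $\|My_i\|^2/q<1/50$, and $\gamma_i=1$ in a neighborhood of $\theta$. If $\rho_i>2a$, then $\psi(\rho_i)=0$ in a neighborhood of $\theta$. In both cases $(1-\gamma_i)\psi(\rho_i)=0$ near $\theta$.

For $k\ge j+2$, the weight $\pi_j$ contains the factor $1-\gamma_{k-1}$. So $\pi_j\Gamma_k(\cdot;U)=0$ near $\theta$. Since the weights sum to one, near $\theta$ we have
$$\widehat G^b-G^\star=\sum_j\pi_je_j,\qquad e_j=G_j(\cdot;V_j^b)-G_j(\cdot;U).\tag{6}$$

**Step 2 (Each guess has bounded error).** Call $j$ *active* if $\theta$ lies in the closed support of $\gamma_j$. For inactive $j$, the function $\gamma_j$ vanishes near $\theta$, and we set $e_j=0$. For active $j$, the event $\mathcal A$ gives $\|y_j\|\le2$. This also holds for $j=0$, since $\|y_0\|=1$.

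By (1), (2) and Lemma 6, the difference $V^b_{j,k}-U_k$ and its first two derivatives are then at most $C2^{k-j}$. Lemma 8(a) gives, at $\theta$,
$$|e_j|+\|\nabla e_j\|+\|\nabla^2e_j\|\le C\sum_{k\le j+1}2^{k-j}\le C.\tag{7}$$

**Step 3 (Switching between guesses).** Let $x,x'$ be unit directions, with blocks $x_j,x_j'$. For active $j\ge1$, put
$$N_j(x)=\|x_j\|+q^{-1}|\langle My_j,\partial_xy_j\rangle|,\qquad W_j(x)=q^{-1}\|M\partial_xy_j\|.$$
Set both to zero for all other $j$. Let $N(x)^2=1+\sum_jN_j(x)^2$ and $W(x)^2=\sum_jW_j(x)^2$.

The function $\gamma_j$ is a square and depends only on block $j$. Differentiating it, with Lemma 6 and $\|My_j\|\le\sqrt{2q}$, gives
$$|\partial_x\gamma_j|\le C\sqrt{\gamma_j}\,N_j(x),$$
$$|\partial_x\partial_{x'}\gamma_j|\le C\Big(N_j(x)N_j(x')+\big(W_j(x)+q^{-1/2}\|x_j\|\big)\|x_j'\|\Big).$$

Define $R_0=e_0$ and $R_j=(1-\gamma_j)R_{j-1}+\gamma_je_j$. Then $R_T$ is the sum in (6), and $|R_j|\le C$ by (7). The first derivatives $\partial_xR_j$ satisfy the recursion of Lemma 10 with
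$$\xi_j=\gamma_j\partial_xe_j+(\partial_x\gamma_j)(e_j-R_{j-1}).$$
Hence $|\partial_xR_j|\le CN(x)$ for every $j$. The second derivatives satisfy the same recursion with
$$\begin{aligned}\xi_j={}&\gamma_j\partial_x\partial_{x'}e_j+(\partial_x\gamma_j)\,\partial_{x'}(e_j-R_{j-1})\\&+(\partial_{x'}\gamma_j)\,\partial_x(e_j-R_{j-1})+(\partial_x\partial_{x'}\gamma_j)(e_j-R_{j-1}).\end{aligned}$$
Lemma 10 and Cauchy–Schwarz now give
$$|\partial_x\partial_{x'}R_T|\le C\big(N(x)N(x')+W(x)+q^{-1/2}\big).$$
For every unit $x'$ we have $N(x')\le Cq^{-1/2}$, again because $\|My_j\|\le\sqrt{2q}$ for active $j\ge1$. Taking the supremum over $x'$ yields
$$\|\nabla R_T\|^2+\|\nabla^2R_T\,x\|^2\le C\big(q^{-1}N(x)^2+W(x)^2\big).\tag{8}$$

**Step 4 (Expectation).** On $\mathcal A$, every active $j\ge1$ belongs to the deterministic set $\{j:\theta_j\in\mathcal N,\ \|y_j\|\le2\}$. For $j$ in this set, Lemmas 6 and 7 give
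$$\mathbb E\big(q^{-1}\langle My_j,\partial_xy_j\rangle\big)^2\le C\|x_j\|^2,\qquad\mathbb E\,q^{-2}\|M\partial_xy_j\|^2\le C\|x_j\|^2/q.$$
Thus the right side of (8), restricted to $\mathcal A$, has expectation at most $C/q$. By Lemma 9, the complement of $\mathcal A$ contributes $o(1)$. Conditionally on $q$, we conclude that $\|\widehat G^b-G^\star\|_*^2\le C/q+o(1)$.

The definition of $\widehat G$ then gives
$$\mathcal E^{\rm stat}\le\frac Cp+p\cdot\frac C{p^2}+o(1),$$
which proves the lemma. ∎

### C.4 Bounding the Bias Error

*Proof of Lemma 4.* By definition,
$$\mathbb E[\widehat G\mid q<1]=(1-p)\Big(\mathbb E[\widehat G^0\mid q=p]-\mathbb E[\widehat G^0\mid q=\tfrac12]\Big)+\mathbb E[\widehat G^1\mid q=\tfrac12].\tag{9}$$

**Step 1 (The uncorrected terms cancel).** The values $G_j(\theta;V_j^0)$ lie in $[0,T]$ and do not depend on the sample. The weights depend on the sample only through the numbers $\chi(\|My_j\|^2/q)$.

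For $y_j\ne0$, Lemma 7 shows that $\|My_j\|^2/(q\|y_j\|^2)\to1$ in probability, uniformly in $y_j$. The function $t\mapsto\chi(e^t)$ is bounded and Lipschitz. Hence, at either rate,
$$\mathbb E\big|\chi(\|My_j\|^2/q)-\chi(\|y_j\|^2)\big|=o(1).$$
This is trivial for $y_j=0$. The difference in parentheses in (9) is therefore $o(1)$.

**Step 2 (Reflected features are accurate in each fixed direction).** Let $q=1/2$, and let $\Xi=I-2M$, which is an isometry. Fix $v$ and $y$ with $\|y\|\le4$, and put
$$\zeta=e^{\|My\|^2}u(v+\Xi y)-u(v),\qquad t=\|My\|^2-\tfrac12\|y\|^2.$$
Use primes for an independent copy. By (1),
$$\langle\zeta,\zeta'\rangle=e^{t+t'+\langle\Xi y,\Xi'y\rangle}-e^t-e^{t'}+1.$$
The variables $t$, $t'$ and $\langle\Xi y,\Xi'y\rangle$ are bounded by $C$. Each has second moment at most $C/m$ by Lemma 7, conditioning on $\Xi'$ for the last one. So $\mathbb E\langle\zeta,\zeta'\rangle^2\le C/m$. For every unit $h\in\mathcal H$, it follows that
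$$\mathbb E\langle h,\zeta\rangle^2\le\|\mathbb E\,\zeta\otimes\zeta\|_{\rm HS}=\big(\mathbb E\langle\zeta,\zeta'\rangle^2\big)^{1/2}\le Cm^{-1/2}.\tag{10}$$

**Step 3 (The corrected term is nearly unbiased).** For each $j$ with $\|y_j\|\le2$ and each $k\le j+1$, apply (10) with $v=2^ks$ and $y=2^{k-j}y_j$. Then $\zeta=V^1_{j,k}-U_k$. Identity (6) and Lemma 8(b) give
$$\mathbb E\big[|\widehat G^1-G^\star|\,\mathbf 1_{\mathcal A}\mid q=\tfrac12\big]=o(1).$$
The complement of $\mathcal A$ contributes $o(1)$ by Lemma 9. Combining this with (9), Step 1 and Appendix C.2 shows that $\sup_\theta|\beta_s(\theta)|=o(1)$.

**Step 4 (Derivatives).** Landau's inequality states that $\|g'\|_\infty^2\le4\|g\|_\infty\|g''\|_\infty$ for $g\in C^2(\mathbb R)$. Apply it to the restriction of $\beta_s$ to any line, and then to the derivative of that restriction. Lemma 9 bounds the second and third derivatives by $K$. Hence $\|\nabla\beta_s\|$ and $\|\nabla^2\beta_s\|$ are uniformly $o(1)$. Since $\delta$ does not depend on $m$, the lemma follows. ∎

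## D Proof of the Main Theorem

### D.1 Rescaling

For $g,\ell>0$, replace $f(\theta;z)$ by $(g^2/\ell)f(\ell\theta/g;z)$. This multiplies values by $g^2/\ell$, gradients by $g$, second derivatives and the PL constant by $\ell$, and third derivatives by $\ell^2/g$. Given $g$, choose
$$\frac1p=\Big\lfloor\frac{\sigma^2}{C_1^2g^2}\Big\rfloor,\qquad\ell=\begin{cases}L/C_1&\text{without Assumption 3},\\ L\sqrt p/C_1&\text{with Assumption 3}.\end{cases}$$
By (P1) and (P2), the required smoothness and variance conditions hold. For each choice of $g$ below, the restriction on $\epsilon$ ensures that $1/p\ge4$.

### D.2 Stationarity

Take $g=2\epsilon/c_1$, and let $T$ be the largest even integer not exceeding $\Delta\ell/g^2$. The initial gap is then at most $\Delta$. We have $1/p\asymp\sigma^2/\epsilon^2$. Also $T\asymp\Delta L/\epsilon^2$ without Assumption 3, and $T\asymp\Delta L/(\sigma\epsilon)$ with it. In both cases $T\ge2$ when the constant $c$ in Theorem 1 is small enough.

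By (P3), any estimator using at most $T/(40p)$ samples has, for some $s$, gradient norm at least $2\epsilon$ with probability at least $0.9$. This proves both lower bounds in (i).

For Corollary 1, keep this $g$ and $p$ and take $\ell=\sqrt{L_2g/C_1}$. The Hessian is then $L_2$-Lipschitz. For small $\epsilon$ we have $\ell\le L/C_1$ and $T\asymp\Delta\sqrt{L_2}\,\epsilon^{-3/2}$, with $T\ge2$. The bound $T/(40p)$ gives the claim.

### D.3 Excess Risk

Take $g^2=8\mu\epsilon/c_1$, so that $1/p\asymp B$. Suppose first that $c_1\ell/\mu\ge2$, and let $T$ be the largest even integer not exceeding $c_1\ell/\mu$. The PL constant is then at least $\mu$, and
$$4\epsilon\le g^2T/\ell\le8\epsilon\le\Delta.$$
By (P3), any estimator using at most $T/(40p)$ samples has, for some $s$, excess risk at least $2\epsilon$ with probability at least $0.9$. Here $T/p\asymp\kappa B$ without Assumption 3, and $T/p\asymp\kappa\sqrt B$ with it.

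If $c_1\ell/\mu<2$, then $\kappa\lesssim1$ in the first case and $\kappa\lesssim\sqrt B$ in the second. It therefore remains only to prove $n_{\rm risk}\gtrsim B$ under Assumptions 1–3.

Take $d=1$, $f(\theta;z)=\mu\theta^2/2-z\theta$, and $z\sim N(\pm2\sqrt{\mu\epsilon},\sigma^2)$. All three assumptions hold, with initial gap $2\epsilon$. A point with excess risk at most $\epsilon$ has the same sign as the mean. So a successful estimator forces the two laws of the dataset to be at total variation distance at least $1/3$. Their KL divergence is $8n/B$, and Pinsker's inequality gives $n\ge B/36$.

Together with Appendix A, this proves Theorem 1. ∎

## E Hardness of Learning from Masked Samples

*Proof of Lemma 5.* Draw $s$ uniformly from the unit sphere. The rates and masks are independent of $s$. Consider the following three events.

- Some sample has rate $1$. This has probability at most $n\delta\le1/40$.
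- More than $T/2$ samples have rate $1/2$. By Markov's inequality, this has probability at most $2np/T\le1/20$.
- Two samples use the same tensor factor. This has probability at most $n^2/(2J)\le1/3200$.

With probability at least $0.92$, none of them occurs. Fix rates and masks for which this is the case, and fix the internal randomness of the estimator.

The masks commute, so $Q=\prod_i(I-M_i)$ is an orthogonal projection. Since they act on distinct factors and $1-p\ge4^{-p}$,
$$\frac{\operatorname{rank}Q}{D}=\prod_i(1-q_i)\ge4^{-np}\,2^{-T/2}\ge2^{-T}.$$
The variable $\|Qs\|^2$ has mean at least $2^{-T}$ and variance at most $2/D$. So it is at least $2^{-T}/2$ with probability $1-o(1)$.

Because $M_iQ=0$, the data are determined by $(I-Q)s$. The same holds for $\hat\theta$ and for the at most $T$ guesses $w_k$ decoded from it. Given $(I-Q)s$, the direction of $Qs$ is uniform in the range of $Q$. Its squared cosine with any fixed vector in that range has mean $1/\operatorname{rank}Q=o(1)$. A union bound therefore shows that, with probability $1-o(1)$, every decoded guess satisfies
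$$\|w_k-s\|^2\ge\|Qw_k-Qs\|^2\ge\tfrac12\|Qs\|^2\ge2^{-T}/4.\tag{11}$$

Suppose that $\|\hat\theta_k-\bar U_k\|^2<2a$ for some $k\ge T/2$. For large $m$ we then have $\|\hat\theta_k-u(2^ks)\|<\sqrt{2a}+1/m<\tau$. By Lemma 6, the guess $w_k$ is defined and
$$\|w_k-s\|^2<4^{-k}/100\le2^{-T}/100,$$
which contradicts (11).

The event in the lemma thus has probability at least $0.92-o(1)$ when $s$ is uniform. For large $m$, it has probability at least $0.9$ for some fixed $s$. ∎

## F Relationship to Prior Work

**Formulation and upper bounds.** Our starting point is the approach of Srikanth et al. (2026), in which PL regularity of the population loss and a fresh-sample recursion replace ERM access. The recursion itself appears earlier in Karimi et al. (2016). We claim no novelty for Appendix A or for the two-point argument in Appendix D.3.

**The landscape (Lemma 1).** Gated chains whose gradient contributions cannot cancel are due to Carmon et al. (2020). Yue et al. (2023) adapted chains to the PL condition. The feature map $u$ is the Fourier representation of the Gaussian kernel (Rahimi and Recht, 2007). The view of optimization as locating a point one scale at a time was suggested by lower bounds in hyperbolic geometry (Hamilton and Moitra, 2021).

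**The sample loss (Lemmas 2–5).** Releasing information with probability $p$, rescaling by $1/p$, and confining the noise with a smoothed progress indicator are ideas of Arjevani et al. (2023). Directions missed by an entire dataset underlie the ERM counterexample of Shalev-Shwartz et al. (2009). The failure of reused data at adaptively chosen queries is the theme of Hardt and Ullman (2014).

The new ingredients are the commuting masks, the reflected feature estimate (2), and the use of a verified guess inside the parameter as a control variate for all coarser levels. Together they make each sample loss a function of a projection of the hidden vector alone. This is why the lower bound holds even when the estimator sees every sample loss in full.
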